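# Color Coding, Space vs Time: The Exact Trade-off for Monotone Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Color coding counts the copies of a small pattern in a large graph by filling a dynamic programming table, whose size is the main practical limit of the method. Bressan, Chierichetti, Kumar, Leucci, and Panconesi asked whether this table can be compressed while retaining its statistical guarantees. We determine the price of compression for multiplicative guarantees in the model of *monotone programs*. These are randomized straight-line programs with real-valued registers and arbitrary nondecreasing binary operations.

Fix any connected pattern $H$ and any real $s\ge 0$. With $n$ nodes per color and $O(n^s)$ registers, the optimal time to count, approximate, or just detect the colorful copies of $H$ in this model is $n^{\tau_s(H)\pm o(1)}$. The exponent $\tau_s(H)$ is piecewise linear in $s$, is given by finitely many linear programs, and decreases from the treedepth of $H$ to its treewidth plus one. For a tree of treedepth $d$ and space $S=n^s\le n$, the optimal time $T$ satisfies $T\cdot S^{d-2}=n^{d\pm o(1)}$. The lower bounds use no complexity assumption.

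## 1. INTRODUCTION

Two methods have shaped the practice of counting graphlets, the small connected induced subgraphs of a network. Random walks need almost no memory, but may take very long to become reliable. Color coding (CC) [2] colors the nodes at random and counts the *colorful* copies of a pattern, those with no repeated color. It estimates the number of copies of any tree, or *treelet*, within a small multiplicative error. To do so it stores a table with a row for every node of the graph, and for patterns with cycles the rows are indexed by tuples of nodes.

Bressan et al. [9] compared the two methods and found CC to be the more accurate, with memory as its bottleneck. They ended by asking whether its table can be compressed at little statistical cost. For treelets on $k$ nodes the table has $c^k n$ entries. Later work showed how to avoid the factor $c^k$ for several tasks [7, 8]. What remains is the factor that grows with the graph, and this factor is what sets CC apart from a random walk.

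There are many ways to attack it. One can discard entries and recompute them, process the graph in blocks, round the counts, sample rows at random, or hash many entries into one counter. All of these keep the computation *monotone*: each stored value is a nondecreasing function of the values it was computed from. How fast can such a computation be, given a fixed amount of memory?

**Our contributions.** We answer this question, up to a factor $n^{o(1)}$, for every fixed connected pattern and every polynomial amount of memory.

We define an exponent $\tau_s(H)$ through two moves: cutting a color class into blocks, and splitting the pattern along a separator whose table fits in memory. These moves count the colorful copies of $H$ with $O(n^s)$ registers in time $O(n^{\tau_s(H)})$. Our main result (Theorem 3) is that no monotone program has a better exponent. This holds even if the program is randomized, has registers of unlimited precision, and only has to tell zero copies from at least one. Exact exponents were known for monotone arithmetic circuits and formulas [20], which correspond to the two ends of our curve. To our knowledge, the curve between them had not been determined even for programs that only add and multiply.

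The theorem has three consequences for monotone programs.

* For a treelet of treedepth $d$ and $s\le1$, the exponent is $2+(d-2)(1-s)$. Thus every polynomial saving over linear space costs a polynomial factor in time, unless the treelet is a star.
* The classes of patterns that admit a bounded time exponent in space $n^s$ depend only on $\lfloor s\rfloor$. For linear space they are the classes that exclude some ladder as a minor.
* The obstacle does not come from the colors. For some $k$-node treelets, multiplicative estimates in *uncolored* $N$-node graphs with $N^{1-\epsilon}$ registers need time $N^{\Omega(\epsilon^2\log k)}$.

The scope of these results is limited in three ways. First, monotone programs cannot subtract or branch on their data, so they do not include fast matrix multiplication, sparse hash tables, or random walks. Some restriction is to be expected, since our bound for paths would separate L from NL if it held for all algorithms. Second, the bounds concern multiplicative guarantees, and not additive estimates of the most frequent graphlets. Third, $k$ is a constant throughout.

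## 2. PRELIMINARIES

The *pattern* $H$ is a connected graph on the node set $[k]$, with $k\ge2$. Asymptotic notation may hide any dependence on $H$.

**Copies.** The input graph has color classes $V_1,\dots,V_k$ of $n$ nodes each. For $ij\in E(H)$, $u\in V_i$, and $v\in V_j$, a variable $x_{uv}\in\{0,1\}$ tells whether $uv$ is an edge. Let $\Pi=V_1\times\dots\times V_k$. A *copy* of $H$ is a tuple $\pi\in\Pi$ such that $\pi_i\pi_j$ is an edge whenever $ij\in E(H)$.

Prescribing the color of each pattern node does not change any exponent. In a general colored graph one sums over the $k!$ prescriptions. Conversely, in our inputs every colorful subgraph isomorphic to $H$ must use all the available pairs of colors, so it is a copy in the above sense.

**Monotone programs.** A *monotone program* with space $S$ and time $T$ has $S$ registers, which hold nonnegative reals and are initially zero. It executes a fixed sequence of $T$ instructions of two kinds.

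* A *load* writes an input variable into a register.
* An *operation* writes $\phi(R,R')$ into a register, where $R,R'$ are the contents of two registers and $\phi$ is any function that is nondecreasing in both arguments. Each operation has its own $\phi$, which may be constant.

The output is the last value written. A *randomized* program is a distribution over such programs. It *detects* $H$ if, on every input, with probability at least $2/3$ its output is positive exactly when there is a copy. A program that estimates the number of copies within any multiplicative factor, with probability $2/3$, detects $H$.

We write $f_t(G)$ for the value written by instruction $t$ on input $G$. A dummy instruction $0$ with $f_0=0$ accounts for the initial contents. Let $\mathrm{Mem}(t)$ be the set of instructions whose values are in the registers after step $t$. Then $\mathrm{Mem}(0)=\{0\}$, $|\mathrm{Mem}(t)|\le S$, and $t\in\mathrm{Mem}(t)\subseteq \mathrm{Mem}(t-1)\cup\{t\}$. The two *operands* $t',t''$ of an operation $t$ belong to $\mathrm{Mem}(t-1)$.

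**Separations.** A *separation* of a graph $\Gamma$ is a pair $(A,B)$ with $A\cup B=V(\Gamma)$ and no edge between $A\setminus B$ and $B\setminus A$. It is *proper* if these two differences are nonempty, and its *order* is $|A\cap B|$. We write $\Gamma_A$ for the induced subgraph $\Gamma[A]$ with the *separator* $A\cap B$ turned into a clique, and define $\Gamma_B$ likewise. Every clique of $\Gamma$ lies in $A$ or in $B$.

For a node set $R$, let $\partial R$ be the set of nodes outside $R$ with a neighbor in $R$. The function $|\partial R|=|R\cup\partial R|-|R|$ is submodular.

The *treedepth* $\mathrm{td}(\Gamma)$ is $0$ if $\Gamma$ is empty, $1+\min_v\mathrm{td}(\Gamma-v)$ if $\Gamma$ is connected, and the maximum over the components otherwise. We write $\mathrm{tw}$ for treewidth. For a vector $y$ we let $y(C)=\sum_{i\in C}y_i$.

## 3. COUNTING WITH A SMALL TABLE

### 3.1 The exponent

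We give each pattern node $i$ a weight $y_i$, meaning that it currently ranges over a block of $n^{y_i}$ input nodes. A table indexed by a set $C$ of pattern nodes then has $n^{y(C)}$ entries.

DEFINITION 1. *Let $F$ be a graph with node set $V$ and weights $y\ge0$, and let $s\ge0$. A* plan *for $(F,y)$ does one of the following.*

1. *It* stops, *at cost $y(V)$.*
2. *It chooses weights $0\le y'\le y$, a proper separation $(A,B)$ with $y'(A\cap B)\le s$, and plans for $(F_A,y')$ and $(F_B,y')$. Its cost is $y(V)-y'(V)$ plus the larger of the costs of these two plans.*

*Let $\tau_s(F,y)$ be the minimum cost of a plan, and let $\tau_s(H)=\tau_s(H,\mathbf 1)$.*

For $0\le y'\le y$ and $c>0$, the definition immediately gives

$$\tau_s(F,y)\le y(V)-y'(V)+\tau_s(F,y'),\qquad \tau_{cs}(F,cy)=c\,\tau_s(F,y).\tag{1}$$

LEMMA 2. *The minimum in Definition 1 is attained. The function $s\mapsto\tau_s(H)$ is nonincreasing, continuous, and piecewise linear on $[0,\infty)$, and it can be computed from $H$.*

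PROOF. Both sides of a proper separation have fewer nodes than the whole graph. Hence there are finitely many ways to choose the separations of a plan. For each way, finding the best weights is a linear program with rational coefficients, in which $s$ occurs only on the right-hand side. This program is feasible and bounded for all $s\ge0$, so by duality its value is a maximum of finitely many affine functions of $s$. The minimum of these values is $\tau_s(H)$. Increasing $s$ only relaxes the constraints. □

Our main result is the following.

THEOREM 3. *Fix a connected pattern $H$ and a real $s\ge0$.*

*(i) A deterministic monotone program, using only constants, sums, and products, counts the copies of $H$ in space $O(n^s)$ and time $O(n^{\tau_s(H)})$.*

*(ii) Every randomized monotone program that detects $H$ in space $n^{s+o(1)}$ takes time at least $n^{\tau_s(H)-o(1)}$.*

Part (i) combines conditioning and caching [13, 14] with the blocking idea of Barnes et al. [4]. Part (ii) is the main work, and its proof is deferred to Section 4.

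### 3.2 Proof of Theorem 3(i)

We solve a more general task by induction on a plan for $(F,y)$. Each node $i$ of $F$ has a nonempty domain of at most $\lceil n^{y_i}\rceil$ values. We are given $O(1)$ *factors*, each a table of registers or input variables indexed by the assignments to a clique of $F$. We are also given an *accumulator* table indexed by the assignments to a clique $O$. For each assignment to $O$, we must add to the accumulator the product of the factors, summed over all assignments to the other nodes. Counting copies is the case $F=H$ and $O=\emptyset$, with one factor per edge.

If the plan stops, we enumerate all $O(n^{y(V)})$ assignments using $O(1)$ extra registers.

Otherwise we cut the domain of each $i$ into $O(n^{y_i-y'_i})$ blocks of size at most $\lceil n^{y'_i}\rceil$. By symmetry assume $O\subseteq B$. For each of the $O(n^{y(V)-y'(V)})$ ways to pick one block per node, we restrict all tables to these blocks and proceed as follows.

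1. Clear a table indexed by $A\cap B$. It has $O(n^s)$ entries.
2. Recurse on $F_A$, with the factors that lie within $A$ and with the new table as accumulator.
3. Recurse on $F_B$, with the remaining factors and the new table as factors, and with the original accumulator.

Correctness follows from distributivity. Step 2 touches every entry of the new table, so it dominates step 1, and the time exponent is the cost of the plan. At most $k$ tables exist at any moment. □

## 4. THE LOWER BOUND

The proof has three steps. First we show that, for a planted copy $\pi$, each instruction determines a separation of the pattern, and that the nodes of $\pi$ in the separator come from a short list. These separations may cross one another, whereas those of a plan are nested. The second step is a duality lemma showing that crossing does not help. Finally we zoom in on shorter and shorter intervals of time, and read the weights off the set of copies that survive.

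### 4.1 From instructions to separations

LEMMA 4. *Suppose a randomized monotone program with time $T\le n^{O(1)}$ detects $H$, and $n$ is large. Then one can fix its random choices and find sets $K_0,\dots,K_T$ of input nodes, each of size at most $\kappa=(\log n)^{O(1)}$, and sets $U_t(\pi)\subseteq[k]$ for $\pi\in\Pi$, with the following properties. Let $P_t(\pi)=\{i:\pi_i\in K_t\}$.*

*(a) $U_t(\pi)\setminus P_t(\pi)$ is a union of components of $H-P_t(\pi)$.*

*(b) $U_0(\pi)=\emptyset$. If $t$ is a load, then $U_t(\pi)\subseteq P_t(\pi)$. If $t$ is an operation, then $U_t(\pi)\subseteq U_{t'}(\pi)\cup U_{t''}(\pi)$.*

*(c) $U_T(\pi)=[k]$ for at least a quarter of all $\pi\in\Pi$.*

PROOF. We use Razborov's approximation method [24] on a parity construction in the style of [11].

*Test inputs.* For $\pi\in\Pi$, let $G_\pi$ contain only the edges of the copy $\pi$. Let $E(i)$ be the set of edges of $H$ at $i$. A *label* for color $i$ is a subset of $E(i)$, of odd size if $i=1$ and of even size otherwise. Each color has between $1$ and $q=2^k$ labels.

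Let $\lambda$ give every input node an independent uniform label for its color. For $ij\in E(H)$, the graph $G_\lambda$ joins $u\in V_i$ and $v\in V_j$ when their labels *agree*, that is, when both or neither contain $ij$. A copy in $G_\lambda$ would give a subgraph of $H$ with exactly one node of odd degree, so $G_\lambda$ has no copy. For uniform $\pi$ we can therefore fix the program's random choices so that

$$\Pr_{\pi,\lambda}[f_T(G_\pi)>f_T(G_\lambda)]\ge 1/3.\tag{2}$$

*Scores.* A *term* is a set of labeled input nodes of distinct colors. It *holds* if $\lambda$ gives these nodes these labels. There are $\mu=n^{O(1)}$ terms. For each instruction we define a *score* $g_t$, a nonnegative function on terms that is nondecreasing under inclusion.

Let $g_0=0$ and $K_0=\emptyset$. If $t$ loads $x_{uv}$, let $K_t=\{u,v\}$, and let $g_t(\alpha)$ be $1$ if $\alpha$ contains $u$ and $v$ with agreeing labels and $0$ otherwise.

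If $t$ is an operation, start from $g_t(\alpha)=\phi(g_{t'}(\alpha),g_{t''}(\alpha))$ and repeat the following *plucking* step while possible. Let $p=\lceil\log^2n\rceil$. Find $p$ distinct terms $\alpha_1,\dots,\alpha_p$ that form a sunflower, meaning that all their pairwise intersections equal one term $\beta$, and such that $g_t(\beta)<\theta:=\min_j g_t(\alpha_j)$. Replace $g_t(\alpha)$ by $\max(g_t(\alpha),\theta)$ for all $\alpha\supseteq\beta$. Each step raises some score and creates no new value, so there are at most $\mu^2$ steps.

Now call a nonempty term *essential* if its score exceeds that of each of its proper subsets. No $p$ essential terms of equal size form a sunflower, since they could be plucked. By the Erdős–Rado lemma [17], at most $j!\,p^j$ essential terms have size $j$. Let $K_t$ consist of all nodes in essential terms, so that $|K_t|=(\log n)^{O(1)}$. A minimal subset of $\alpha$ with the same score as $\alpha$ is empty or essential. Hence, for instructions of every kind,

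$$g_t(\alpha)\text{ depends only on the part of }\alpha\text{ that lies in }K_t.\tag{3}$$

*Scores are lower bounds on $G_\lambda$.* A plucking step *fails* if $\beta$ holds and no $\alpha_j$ does. The petals $\alpha_j\setminus\beta$ have at most $k$ nodes each, and a node lies in at most $q$ petals. So at least $p/(kq)$ petals are pairwise node-disjoint. These hold independently, each with probability at least $q^{-k}$. A step thus fails with probability at most $(1-q^{-k})^{p/(kq)}=n^{-\omega(1)}$, and with probability $1-o(1)$ none of the at most $T\mu^2$ steps fails.

In that event, $g_t(\alpha)\le f_t(G_\lambda)$ for every $t$ and every $\alpha$ that holds. Indeed, this is true for loads, and it passes through $\phi$ by monotonicity. It also survives a plucking step: if some $\alpha\supseteq\beta$ holds, then some $\alpha_j$ holds, so $f_t(G_\lambda)\ge\theta$.

In particular, $g_T(\emptyset)\le f_T(G_\lambda)$ with probability $1-o(1)$. Moreover, $\Pr[P_T(\pi)\ne\emptyset]\le\kappa/n$. By (2), at least a quarter of all $\pi$ satisfy

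$$P_T(\pi)=\emptyset\quad\text{and}\quad g_T(\emptyset)<f_T(G_\pi).\tag{4}$$

*The sets $U_t$.* Call $z\subseteq E(H)$ *$i$-critical* if $z\cap E(j)$ is a label for $j$ for every $j\ne i$. By parity, $z\cap E(i)$ is then not a label for $i$. Such sets exist for every $i$: take the edges of a path from $1$ to $i$. Put $i\in U_t(\pi)$ if some $i$-critical $z$ satisfies

$$g_t\big(\{(\pi_j,\,z\cap E(j)):j\ne i\}\big)<f_t(G_\pi).$$

For (a), let $ij\in E(H)$ with $i,j\notin P_t(\pi)$. Toggling the edge $ij$ turns an $i$-critical set into a $j$-critical one. The two corresponding terms differ only in colors $i$ and $j$, so they have equal scores by (3). Hence $i\in U_t(\pi)$ exactly when $j\in U_t(\pi)$.

For (b), note that $U_t(\pi)=\emptyset$ whenever $f_t(G_\pi)=0$. If $t$ loads the edge $\pi_i\pi_j$, then $P_t(\pi)=\{i,j\}$, and for any other color every critical term has score $1$. For an operation, the claim follows from $g_t\ge\phi(g_{t'},g_{t''})$ and the monotonicity of $\phi$.

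Finally, (c) follows from (3) and (4). □

### 4.2 A duality lemma

We need an integral version of $\tau_s$. For an integer $r\ge0$, let $\delta_r$ of the empty graph be $0$. For other graphs, let $\delta_r(\Gamma)$ be the smallest of the following values:

* $1+\delta_r(\Gamma-v)$, for a node $v$;
* $\max(\delta_r(\Gamma_A),\delta_r(\Gamma_B))$, for a proper separation $(A,B)$ of order at most $r$.

This is the $(r+1)$-treedepth of Rambaud [23], and $\delta_0=\mathrm{td}$.

For integer weights $m\ge0$, the *blow-up* $F\langle m\rangle$ has nodes $(i,1),\dots,(i,m_i)$ for each node $i$ of $F$, called the *twins* of $i$. Two distinct nodes $(i,\cdot)$ and $(j,\cdot)$ are adjacent when $i=j$ or $ij\in E(F)$.

LEMMA 5. *(i) If $\Gamma'$ is a minor of $\Gamma$, then $\delta_r(\Gamma')\le\delta_r(\Gamma)$. Consequently, $\delta_r(\Gamma)\le\max(\delta_r(\Gamma_A),\delta_r(\Gamma_B))$ for every separation of order at most $r$, proper or not.*

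*(ii) $\tau_r(F,m)\le\delta_r(F\langle m\rangle)$.*

PROOF. (i) We use induction on $|V(\Gamma)|$. Represent the nodes of $\Gamma'$ by disjoint connected branch sets in $\Gamma$. If the best move in $\Gamma$ deletes $v$, delete the node of $\Gamma'$ whose branch set contains $v$, if there is one. What remains is a minor of $\Gamma-v$.

If the best move uses $(A,B)$, let $A'$ and $B'$ be the sets of nodes whose branch sets meet $A$ and $B$, respectively. A branch set that meets both also meets $A\cap B$, so $(A',B')$ is a separation of order at most $r$. Restricting the branch sets shows that $\Gamma'_{A'}$ and $\Gamma'_{B'}$ are minors of $\Gamma_A$ and $\Gamma_B$. If $(A',B')$ is proper, we use it. Otherwise $\Gamma'$ is itself a minor of $\Gamma_A$ or $\Gamma_B$.

(ii) We use induction on the total weight, the case of weight zero being trivial. If the best move in $\Gamma=F\langle m\rangle$ deletes a twin of $i$, lower $m_i$ by one and use (1).

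Suppose instead that it uses a separation $(A',B')$. Let $A^\circ$ and $B^\circ$ be the sets of nodes of $F$ with a twin in $A'\setminus B'$ and in $B'\setminus A'$, respectively. They are nonempty, disjoint, and nonadjacent. The set $C$ of the remaining nodes has all its twins in $A'\cap B'$, so $m(C)\le r$. Thus $(A,B)=(A^\circ\cup C,\,B^\circ\cup C)$ is allowed in Definition 1. The graphs $F_A\langle m\rangle$ and $F_B\langle m\rangle$ are subgraphs of $\Gamma_{A'}$ and $\Gamma_{B'}$, so induction and (i) finish the proof. □

We now allow some parts of a graph to be removed at no charge. Let $\mathcal F$ be a family of node sets. A set $Z\subseteq V(\Gamma)$ is *free* if each component of $\Gamma[Z]$ is contained in a member of $\mathcal F$. Subsets of free sets are free. Let $\Gamma\ominus Z$ be the graph on $V(\Gamma)\setminus Z$ in which two nodes are adjacent if $\Gamma$ joins them by a path whose inner nodes, if any, lie in $Z$. Define

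$$\mathrm{val}(\Gamma,\mathcal F)=\min_{Z\text{ free}}\delta_r(\Gamma\ominus Z).$$

Clearly $\mathrm{val}(\Gamma,\emptyset)=\delta_r(\Gamma)$. Furthermore,

$$\mathrm{val}(\Gamma-v,\mathcal F)\ge\mathrm{val}(\Gamma,\mathcal F)-1,\tag{5}$$

because a set $Z$ that is free in $\Gamma-v$ is free in $\Gamma$, and $(\Gamma\ominus Z)-v=(\Gamma-v)\ominus Z$.

The next lemma says that one side of *every* small separation can be made free, all at once, without lowering the value.

LEMMA 6. *For every $\Gamma$, any family $\mathcal F$ can be enlarged, without changing $\mathrm{val}(\Gamma,\mathcal F)$, so that for each set $P$ of at most $r$ nodes at most one component of $\Gamma-P$ is not free.*

PROOF. A *region* is a nonempty connected node set. Let $\nu=\mathrm{val}(\Gamma,\mathcal F)$, and add regions to $\mathcal F$ as long as this can be done with the value remaining $\nu$. From now on, "free" refers to the resulting family $\mathcal F$.

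Suppose the conclusion fails. Then there are disjoint, nonadjacent, non-free regions $R_1,R_2$ with $|\partial R_1|,|\partial R_2|\le r$. Choose them with $|R_1|+|R_2|$ minimum.

Adding $R_i$ to $\mathcal F$ lowers the value. So some set $Z_i$, free for $\mathcal F\cup\{R_i\}$, has $\delta_r(\Gamma\ominus Z_i)<\nu$. This set is not free for $\mathcal F$. Hence $\Gamma[Z_i]$ has a non-free component $X_i$, and $X_i\subseteq R_i$. Note that $\partial X_i$ is disjoint from $Z_i$ and is a clique of $\Gamma\ominus Z_i$.

Let $C$ be a smallest set, disjoint from $X_1\cup X_2$, that separates $X_1$ from $X_2$. Since $\partial R_1$ is a candidate, $|C|\le r$. Let $W_i$ be the component of $\Gamma-C$ that contains $X_i$.

*We claim that $R_i\subseteq W_i$.* The set $W_1\cup R_1$ contains $X_1$, and it neither meets nor is adjacent to $X_2$. Therefore $|\partial(W_1\cup R_1)|\ge|C|\ge|\partial W_1|$. Submodularity gives $|\partial(W_1\cap R_1)|\le|\partial R_1|\le r$. The component of $\Gamma[W_1\cap R_1]$ that contains $X_1$ is thus a non-free region with at most $r$ neighbors. By minimality it equals $R_1$. The argument for $R_2$ is the same.

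Consider the separation $(A_1,A_2)=(W_1\cup C,\,V(\Gamma)\setminus W_1)$, whose separator is $C$, and let

$$Y_1=Z_2\cap(A_1\setminus C),\qquad Y_2=Z_1\cap(A_2\setminus C).$$

By the claim, $Y_2$ is disjoint from $R_1$. Each component of $\Gamma[Y_2]$ therefore lies in a component of $\Gamma[Z_1]$ that is not contained in $R_1$, and such a component is free. So $Y_2$ is free, and likewise $Y_1$. No edge joins these two sets, so $Y=Y_1\cup Y_2$ is free.

*We claim that $\Gamma_{A_2}\ominus Y_2$ is a minor of $\Gamma\ominus Z_1$.* By Menger's theorem there are $|C|$ paths from $X_1$ to $X_2$ with disjoint interiors, each meeting $C$ exactly once. They yield disjoint paths $L_c\subseteq W_1\cup\{c\}$, one for each $c\in C$, leading from $c$ to $\partial X_1$.

Give $c\in C$ the branch set $L_c\setminus Z_1$. It is connected in $\Gamma\ominus Z_1$ and contains a node of the clique $\partial X_1$, so these branch sets are pairwise adjacent. Give every other node $u$ of $\Gamma_{A_2}\ominus Y_2$ the branch set $\{u\}$.

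Any edge of $\Gamma_{A_2}\ominus Y_2$ with at most one end in $C$ comes from a path of $\Gamma$ with inner nodes in $Y_2\subseteq Z_1$. If this path ends at some $c\in C\cap Z_1$, extend it along $L_c$ to the first node outside $Z_1$. In all cases we obtain an edge of $\Gamma\ominus Z_1$ between the two branch sets. This proves the claim.

In the same way, $\Gamma_{A_1}\ominus Y_1$ is a minor of $\Gamma\ominus Z_2$. These two minors are the sides of a separation of $\Gamma\ominus Y$ with separator $C$. Lemma 5(i) now gives $\delta_r(\Gamma\ominus Y)<\nu$, a contradiction since $Y$ is free. □

### 4.3 Proof of Theorem 3(ii)

Call a nonempty set $\Omega\subseteq\Pi$ *uniform*, with degrees $d_1,\dots,d_k$, if every prefix of length $i-1$ that occurs in $\Omega$ extends to exactly $d_i$ prefixes of length $i$ that occur in $\Omega$. Then $|\Omega|=\prod_i d_i$. Passing to a uniform subset cannot increase any degree. The following fact is standard; see [1] for stronger forms.

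LEMMA 7. *Every nonempty $\Omega\subseteq\Pi$ has a uniform subset of size at least $|\Omega|/(2\log_2n+2)^k$.*

PROOF. We treat $i=k,\dots,1$ in turn. When we reach $i$, all prefixes of length $i$ have equally many completions. Group the prefixes of length $i-1$ by their number of extensions, rounded down to a power of two. Keep the group with the most completions, and trim each of its prefixes to exactly that power of two. □

Suppose that Theorem 3(ii) fails. Then there is a constant $0<c<\tau_s(H)$ such that, for infinitely many $n$, some program detects $H$ in space $S\le n^{s+o(1)}$ and time at most $n^c$. Fix a positive integer $M$, take such an $n$ large enough, and set

$$b=\lceil n^{1/M}\rceil,\qquad \ell=\lceil cM\rceil,\qquad r=\lceil sM\rceil+k+1.$$

Pad the program to time $T=b^\ell$ by repeatedly copying its output register onto itself, and apply Lemma 4.

**Weights.** To a uniform set $\Omega$ we assign the weights $m_i=\lceil M\log_n d_i\rceil\in\{0,\dots,M\}$ and the graph $\Gamma=H\langle m\rangle$. This is an induced subgraph of $\Gamma^*=H\langle M\mathbf 1\rangle$. For $C\subseteq[k]$, let $\widehat C$ be the set of all twins in $\Gamma$ of the members of $C$.

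Draw $\pi$ uniformly from $\Omega$, one coordinate at a time. The probability that its coordinates in $C$ take prescribed values is at most $\prod_{i\in C}1/d_i\le n^{-(m(C)-k)/M}$. The set $K_t$ has at most $(\kappa+1)^k$ subsets of size at most $k$. Hence, for every instruction $t$ and integer $h$,

$$\Pr_{\pi\in\Omega}\big[m(P_t(\pi))>h\big]\le(\kappa+1)^k\,n^{-(h+1-k)/M}.\tag{6}$$

**The invariant.** We run $\ell$ rounds. We maintain a time window $[a,a']$, a uniform set $\Omega$ with its weights $m$ and graph $\Gamma$, and a family $\mathcal F$. For each $\pi\in\Omega$, some instructions carry a single mark, *low* or *high*, which never changes once given. Omitting $\pi$ from the notation, we allow $t$ to be marked

* *low* only if $\widehat{U_t\setminus P_t}$ is free;
* *high* only if $\widehat{[k]\setminus(U_t\cup P_t)}$ is free.

Both conditions remain true when $\Gamma$ shrinks or $\mathcal F$ grows. After $j$ rounds the following will hold.

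1. The window has length $a'-a=b^{\ell-j}$, and $|\Omega|\ge n^{k-j/M-o(1)}$.
2. $\mathrm{val}(\Gamma,\mathcal F)\ge\delta_r(\Gamma^*)-\big(kM-m([k])\big)$.
3. For each $\pi\in\Omega$, every instruction in $\mathrm{Mem}(a)$ is low and some instruction in $\mathrm{Mem}(a')$ is high.

Initially the window is $[0,T]$ and $\mathcal F=\emptyset$. We obtain $\Omega$ by applying Lemma 7 to the tuples of Lemma 4(c). We mark instruction $0$ low and instruction $T$ high, which is allowed because the relevant sets are empty. Property 2 follows from (5).

**A round.** Enlarge $\mathcal F$ as in Lemma 6. Cut the window into $b$ equal parts by $b+1$ checkpoints, including its two ends. At most $(b+1)S\le n^{s+1/M+o(1)}$ instructions are in memory at some checkpoint. Discard every $\pi$ for which one of them has $m(P_t)>r$. Since $(r+1-k)/M\ge s+2/M$, inequality (6) shows that we discard an $o(1)$ fraction of $\Omega$.

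Consider a remaining $\pi$ and one of these instructions $t$. By Lemma 4(a), each component of $\Gamma-\widehat{P_t}$ lies entirely in one of the two sets that appear in the marking rules. As $|\widehat{P_t}|\le r$, at most one component is not free. So at least one mark is allowed for $t$, and we give it such a mark if it has none.

Now $\pi$ selects the first checkpoint at which a high instruction is in memory. By property 3, this checkpoint exists and is not $a$. At the preceding checkpoint every instruction in memory is low.

We take the most frequently selected checkpoint, and let it and its predecessor bound the new window. We keep only the tuples that selected it, and pass to a uniform subset by Lemma 7. Property 3 holds by construction. Property 1 holds because $|\Omega|$ drops by a factor of at most $b(\log n)^{O(1)}$. The weights do not increase, so property 2 follows from (5).

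**The last window.** After $\ell$ rounds the window is $[t-1,t]$ for some $t$. For every $\pi\in\Omega$, all of $\mathrm{Mem}(t-1)$ is low, so the high instruction in $\mathrm{Mem}(t)$ is $t$ itself. Let $Q=P_t$ if $t$ is a load, and $Q=P_t\cup P_{t'}\cup P_{t''}$ otherwise. By (6) with $h=k$, some $\pi\in\Omega$ has $m(Q)\le3k$. Fix such a $\pi$.

We show that every component $R$ of $\Gamma-\widehat Q$ is free. If $R$ avoids $\widehat{U_t}$, this holds because $t$ is high. Otherwise $R$ contains a twin of some $i\in U_t\setminus Q$. By Lemma 4(b), $t$ is then an operation and, say, $i\in U_{t'}$. Since $R$ is connected and avoids $\widehat{P_{t'}}$, Lemma 4(a) gives $R\subseteq\widehat{U_{t'}\setminus P_{t'}}$. This set is free because $t'$ is low.

Taking $Z=V(\Gamma)\setminus\widehat Q$ therefore shows that $\mathrm{val}(\Gamma,\mathcal F)\le 3k$. On the other hand,

$$n^{m([k])/M}\ge|\Omega|\ge n^{k-\ell/M-o(1)},$$

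so the integer $kM-m([k])$ is at most $\ell$. By property 2, $\delta_r(\Gamma^*)\le\ell+3k$. Lemma 5(ii) and (1) now give

$$\tau_{r/M}(H)=\frac{\tau_r(H,M\mathbf 1)}{M}\le\frac{\ell+3k}{M}\le c+\frac{3k+1}{M}.$$

This inequality no longer involves $n$, and it holds for every $M$. As $M\to\infty$ we have $r/M\to s$, so Lemma 2 yields $\tau_s(H)\le c$, a contradiction. □

## 5. CONSEQUENCES

### 5.1 Treelets

THEOREM 8. *(i) If $H$ is a tree of treedepth $d$ and $0\le s\le1$, then $\tau_s(H)=2+(d-2)(1-s)$.*

*(ii) For every pattern, $\tau_0(H)=\mathrm{td}(H)$, and $\tau_s(H)=\mathrm{tw}(H)+1$ for $s\ge\mathrm{tw}(H)$.*

PROOF. We first show that $\tau_s(H)\ge 2s+(1-s)\,\mathrm{td}(H)$ for every pattern and every $s\le1$. Follow a branch of a plan. Let $V'$ be the current node set and $Q$ the union of the separators used so far. At each split, add the separator to $Q$ and move to the side that maximizes $\mathrm{td}(H[V'\setminus Q])$. This preserves the inequality $|Q|+\mathrm{td}(H[V'\setminus Q])\ge\mathrm{td}(H)$.

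When the branch stops, $|Q\cup V'|\ge\mathrm{td}(H)$. Also $|V'|\ge2$, since all graphs along the branch are connected and all separations are proper. Each node of $V'$ has contributed a total of $1$ to the cost of the branch, and each node of $Q\setminus V'$ at least $1-s$. The bound follows.

For the upper bound in (i), let $F$ be a tree with weight $1$ on a set $D$ and weight $s$ elsewhere. We show that $\tau_s(F,y)\le2s+(1-s)\,\mathrm{td}(F[D])$, by induction on $|V(F)|+|D|$. If $F$ has at most two nodes, stop. If an inner node lies outside $D$, split at that node. Otherwise $F[D]$ is nonempty and connected. Choose a node whose removal lowers its treedepth, reduce the weight of this node to $s$, and use (1).

For (ii), the bound above and Lemma 5(ii) give $\tau_0(H)=\mathrm{td}(H)$. The node sets at which a plan stops are the bags of a tree decomposition, and each branch costs at least the size of its bag. Hence $\tau_s(H)\ge\mathrm{tw}(H)+1$. For $s\ge\mathrm{tw}(H)$, equality is attained by splitting along an optimal tree decomposition in which no bag contains another. □

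For example, the experiments of [9] involve treelets on up to seven nodes. Apart from the stars, all of these have treedepth $3$. For each of them, the optimal monotone trade-off below linear space is $T\cdot S=n^{3\pm o(1)}$. For the path on $k$ nodes, $d=\lceil\log_2(k+1)\rceil$.

### 5.2 Which patterns need which memory

THEOREM 9. *Let $r=\lfloor s\rfloor$ and $\theta=s/(r+1)$. Then $(1-\theta)\,\delta_r(H)\le\tau_s(H)\le\delta_r(H)$.*

PROOF. The upper bound follows from Lemma 5(ii). For the lower bound, take any graph $F$ with weights $y\le\mathbf 1$, and let $D=\{i:y_i>\theta\}$. We prove by induction on $|V(F)|$ that

$$(1-\theta)\,\delta_r(F[D])\le\tau_s(F,y)+\sum_{i\in D}(1-y_i).$$

If an optimal plan stops, the right side is at least $|D|$. Otherwise it chooses $y'$ and $(A,B)$. Let $D'=\{i:y'_i>\theta\}$. At most $r$ nodes of $D'$ lie in $A\cap B$, so Lemma 5(i) gives

$$\delta_r(F[D])\le|D\setminus D'|+\max\big(\delta_r(F_A[D'\cap A]),\,\delta_r(F_B[D'\cap B])\big).$$

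Each $i\in D\setminus D'$ has $1-\theta\le1-y'_i$. By induction, $(1-\theta)\,\delta_r(F[D])$ is therefore at most

$$\sum_{i\in D}(1-y'_i)+\max\big(\tau_s(F_A,y'),\tau_s(F_B,y')\big)\le\sum_{i\in D}(1-y_i)+\tau_s(F,y).\qquad\square$$

Rambaud [23] proved that $\delta_r$ is bounded on a class of graphs if and only if, for some $h$, no member has as a minor the Cartesian product of a tree on $r+1$ nodes with the path on $h$ nodes. For $r=1$ this product is a ladder, and the result is due to Huynh et al. [19]. Combining it with Theorems 3 and 9 gives the following.

COROLLARY 10. *For a class of connected patterns and a real $s\ge0$, the following are equivalent.*

*(i) There is one constant $c$ such that every pattern in the class has monotone programs that count its copies in space $O(n^s)$ and time $O(n^c)$.*

*(ii) For some $h$, no pattern in the class has as a minor the product of a tree on $\lfloor s\rfloor+1$ nodes with the path on $h$ nodes.*

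*The same equivalence holds for randomized detection.*

### 5.3 Uncolored graphs

Here the input is an ordinary graph on $N$ nodes, with one variable for each pair of nodes. For any fixed treelet, CC is a randomized monotone program that estimates the number of its occurrences within a factor $2$, in space $O(N)$ and time $O(N^2)$.

THEOREM 11. *For every $k\ge18$ there is a $k$-node tree with the following property. For each fixed $\epsilon\in(0,1)$, every randomized monotone program that detects this tree as a subgraph of $N$-node graphs in space $N^{1-\epsilon}$ takes time at least $N^{(\epsilon^2/24)\log_2k-o(1)}$. This holds even if the program need only be correct on graphs with $O(N)$ edges.*

PROOF. Let $h=\lfloor\sqrt{k/2}\rfloor\ge3$. The tree has *spine* nodes $1,\dots,h$, and a path of length $h+j$ joins $j$ to $j+1$. Each spine node gets two leaves. This uses at most $2h^2$ nodes, and we add leaves at node $1$ until there are $k$.

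Let $w=\lceil2/\epsilon\rceil-1$. Let $H$ be the $w$-th power of a path: its nodes are $1,\dots,h+w-1$, and two are adjacent if they differ by at most $w$. Such a graph has no proper separation of order less than $w$. Deleting a node from one with $i$ nodes leaves one with $\lfloor i/2\rfloor$ nodes as a subgraph. Hence $\delta_{w-1}(H)\ge\log_2h$, and Theorem 9 gives $\tau_{w-1}(H)\ge(\log_2h)/w$.

From an input $G$ for $H$ we build an uncolored graph. It has *layers* $L_j=V_j\times\dots\times V_{j+w-1}$ for $j\in[h]$, and each layer node has $k$ private leaves. For each $j<h$ and each tuple in $V_j\times\dots\times V_{j+w}$, a private path of length $h+j$ joins the prefix of the tuple, in $L_j$, to its suffix, in $L_{j+1}$. The first edge of this path is present exactly when the tuple is a clique of $G$. The new graph has $N=\Theta(n^{w+1})$ nodes and $O(N)$ edges; other values of $N$ are handled by adding isolated nodes. Each of its variables is a constant or a product of $O(1)$ variables of $G$.

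Only layer nodes have degree at least three, so an occurrence of the tree maps the spine to layer nodes. A path of length less than $2(h+1)$ between layer nodes is a single private path, and its length identifies the two layers. As $h\ge3$, this forces spine node $j$ into $L_j$ for every $j$. It follows that the tree occurs exactly when $G$ contains a copy of $H$.

A program for the tree thus gives a program for $H$ with a constant-factor slowdown, in space $N^{1-\epsilon}+O(1)=O(n^{w-1})$. By Theorem 3, its time is at least $N^{(\log_2h)/(w(w+1))-o(1)}$. Finally, $w(w+1)\le6/\epsilon^2$ and $k\le h^4$. □

## 6. RELATED WORK

The table of CC has been reduced in practice by succinct encodings [10]. Bressan [8] samples graphlets uniformly with $O(n)$ working space, and Björklund et al. [7] approximately count paths in polynomial space. Trading space for time through conditioning and caching is classical in probabilistic inference [13, 14]. Deeds et al. [15] develop a hierarchy of such plans for sum-product queries, with costs measured against the number of input tuples. Their results are upper bounds and comparisons between classes of plans.

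The closest lower bounds are those of Komarath, Pandey, and Rahul [20]. They show that treewidth, pathwidth, and treedepth determine the size of monotone arithmetic circuits, branching programs, and formulas for pattern polynomials. There are refinements for bounded depth [6] and for branching programs of constant width [26]. Those models must produce the counting polynomial itself, using only sums and products. Theorem 3 needs only detection, allows arbitrary monotone operations, and covers every polynomial memory bound. Chen et al. [12] prove space lower bounds for a different model of dynamic programming, in which a decomposition of the input is given.

For directed reachability, which corresponds to path patterns, Potechin [21] proves lower bounds for monotone switching networks. Edmonds, Poon, and Achlioptas [16] prove time–space trade-offs for jumping automata.

Several ingredients of our proof have known origins. Sunflower approximations are due to Razborov [24], and lower bounds for monotone real gates go back to Pudlák [22]. Lemma 4 is close in spirit to the lifting theorems of Garg et al. [18]. Recursive subdivision of time, together with critical assignments of parity constraints, was used by Beame, Beck, and Impagliazzo [5] for trade-offs in resolution. The proof of Lemma 6 adapts the gluing argument behind duality theorems for width parameters [3, 25]. Its new feature is that it applies to a parameter that also charges for deletions, so it can be used again each time the weights drop. Together with the weights taken from uniform sets, this is what makes the exponent exact.

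## 7. CONCLUSIONS

For monotone programs and multiplicative guarantees, the cost of shrinking the CC table is described by one computable curve for each fixed pattern. Blocking and recomputation attain this curve, and no monotone form of rounding, sampling, or sketching improves its exponent. Any polynomial improvement must come from subtraction or some other non-monotone step, or from adapting the computation to the input. It would be interesting to determine the corresponding curve when the cost is measured against the number of edges, and to learn whether subtraction helps for any treelet.
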